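\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\q}{\bm{q}}
\newcommand{\cc}{\bm{c}}
\newcommand{\ph}{\bm{\varphi}}
\newcommand{\ps}{\bm{\psi}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\rs}{r_{\mathrm{s}}}
\newcommand{\rt}{r_{\mathrm{t}}}
\newcommand{\hrt}{\hat{r}_{\mathrm{t}}}
\newcommand{\Xc}{X_{\mathrm{c}}}

\begin{document}

\begin{frontmatter}

\title{A short proof of safe minimum circle circumnavigation around
stationary targets: a half-plane approach}
\author{Claude}
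\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Shi, Li and Song gave a bearing-only algorithm with which one planar
single-integrator agent localizes finitely many stationary targets and orbits
their minimum enclosing circle, while keeping a safe distance from their convex
hull. This paper gives a short, self-contained proof of their theorem. The
hypotheses are unchanged: the agent starts at a safe position, the design
distances are suitably ordered, and each initial range estimate lies between a
positive threshold and the true range. The main observation is that, when the
agent is outside the estimated circle, the nearest tangent to that circle
separates the agent from the real targets. This keeps the tangential motion
switched off in the unsafe region, and it also gives an eventual positive lower
bound on every bearing rate. Localization follows directly, and the estimation
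errors are seen to decay exponentially along each trajectory.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Surveillance and rescue tasks often require a vehicle to travel around objects
whose positions it does not know. When only bearings are measured, estimation
and control depend on each other: the estimates determine the motion, and the
motion determines whether the estimates improve. The analysis of a
circumnavigation algorithm has to break this loop.

For one target, Deghat et al.~\cite{DSAY} coupled a projection estimator with a
radial and a tangential velocity term. Groups of targets were treated with
circular orbits in \cite{DXAH} and with elliptical orbits in \cite{CT}.
Cao et al.~\cite{CLSS20} estimated a single scalar, the range, and obtained
collision avoidance for one target. In \cite{CLSS21} they used scalar estimators
to travel safely around the convex hull of several targets. More recently, Sui
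and Deghat~\cite{SD} realized the estimator of \cite{CLSS20} without bearing
rates.

The work closest to the present one is that of Wang, Shi, Li and
Song~\cite{WSLS}, where the orbit is concentric with the minimum circle of the
targets. Its main theorem (Theorem~3 there, with the safety statement in
Remark~6) asserts localization, convergence to the orbit, and absence of
collision. All numbering and comparisons below refer to the arXiv version. The
proof in \cite{WSLS} passes through five propositions, seven lemmas and two
auxiliary theorems. For safety, it orders the bearings by angle and compares the
distances to two convex hulls. For localization, it shows that a persistent
error forces a bearing to converge, and then derives a contradiction from the
motion of the agent.

With one target, such an indirect argument is unnecessary. The tangential
velocity is orthogonal to the line of sight, so the bearing rate equals the
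tangential speed divided by the range (see, e.g., \cite[Eq.~(29)]{SD}), and the
estimator is persistently excited as in \cite{DSAY}. With several targets this
identity is lost. We show that a half-plane inequality can take its place.

This paper makes three contributions, all for one agent and stationary targets
under the hypotheses of \cite{WSLS}. First, one elementary lemma on half-planes
replaces the angle ordering and the comparison of hulls. Second, the same lemma
bounds the bearing rates from below for large times, which removes the argument
by contradiction and makes localization exponential. Third, a one-line bound on
the length of the path of each estimate replaces the analysis of convergent
bearings. Two ideas are kept from \cite{WSLS}: underestimated ranges push the
agent away from the hull in the unsafe region, and the radial motion is best
measured from the limit of the estimated center.

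Section~\ref{sec:pre} fixes the notation and the objectives.
Section~\ref{sec:main} recalls the algorithm and proves the theorem.
Section~\ref{sec:ext}, on which that proof does not depend, treats sliding
motions and the existence of solutions. Section~\ref{sec:con} concludes.

\section{Preliminaries and problem statement}\label{sec:pre}

\subsection{Mathematical preliminaries and notations}

The targets are fixed points $\x_1,\dots,\x_n\in\mathbb{R}^2$, and the agent is
at $\y(t)\in\mathbb{R}^2$. A bar over a vector denotes its clockwise rotation by
$\pi/2$. The minimum circle of a finite set is the boundary of the smallest
closed disc containing it. Time arguments are usually omitted.

\begin{definition}
We use the following quantities.
\begin{enumerate}[(1)]
\item The range and the bearing of target $i$ are $\rho_i=\|\x_i-\y\|$ and
$\ph_i=(\x_i-\y)/\rho_i$.
\item The range estimate is $\hat\rho_i$, its error is $e_i=\rho_i-\hat\rho_i$,
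and the estimated position is $\hat{\x}_i=\y+\hat\rho_i\ph_i=\x_i-e_i\ph_i$.
\item The minimum circle of the $\x_i$ has center $\cc$ and radius $\rt$. We put
$\rho=\|\cc-\y\|$ and $\ph=(\cc-\y)/\rho$.
\item The minimum circle of the $\hat{\x}_i$ has center $\hat{\cc}$ and radius
$\hrt$. We put $\hat\rho=\|\hat{\cc}-\y\|$ and
$\hat{\ph}=(\hat{\cc}-\y)/\hat\rho$. The signed distance from the agent to this
circle is $g=\hat\rho-\hrt$.
\item The point of $\Xc=\conv\{\x_1,\dots,\x_n\}$ nearest to $\y$ is $\q$. We
put $D=\|\q-\y\|$ and $\ps=(\q-\y)/D$.
\end{enumerate}
\end{definition}

Three standard facts are needed. The first concerns the point $\bm{a}'$ of a
compact convex set $K$ that is nearest to a point $\bm{a}$. Differentiating
$\|\bm{a}'+s(\x-\bm{a}')-\bm{a}\|^2$ at $s=0$ gives
\begin{equation}\label{eq:proj}
(\x-\bm{a}')^{\T}(\bm{a}'-\bm{a})\ge0\qquad\text{for all }\x\in K.
\end{equation}
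The second is that a locally absolutely continuous function $f$ on $[0,T)$
satisfies
\begin{equation}\label{eq:barrier}
f(0)\ge0\ \text{ and }\ \dot f\ge0\text{ a.e. on }\{f<0\}
\quad\Longrightarrow\quad f\ge0.
\end{equation}
Indeed, if $f(t)<0$, integration from the last zero before $t$ would give
$f(t)\ge0$. The third fact is the following.

\begin{proposition}\label{prop:circle}
The minimum circle of $P=(\bm{p}_1,\dots,\bm{p}_n)$ is unique, its center lies
in $\conv P$, and its center and radius depend continuously on $P$.
\end{proposition}

\begin{proof}
The function $F_P(\bm{a})=\max_i\|\bm{a}-\bm{p}_i\|^2$ is strictly convex and
coercive, so it has a unique minimizer $\cc_P$, which is the center. By
\eqref{eq:proj}, projecting onto $\conv P$ does not increase $F_P$, so
$\cc_P\in\conv P$. If $P_j\to P$, the centers $\cc_{P_j}$ are therefore bounded.
Since $F_{P_j}(\cc_{P_j})\le F_{P_j}(\cc_P)$, each of their cluster points
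minimizes $F_P$. Thus $\cc_{P_j}\to\cc_P$, and the squared radii
$F_{P_j}(\cc_{P_j})$ tend to $F_P(\cc_P)$.
\end{proof}

\subsection{Problem statement}

The agent controls its velocity and measures $\y$ and the bearings, but not the
ranges. Given a safety distance $\rs>0$, an enclosing distance $d>0$ and a
tangential speed $\alpha>0$, the objectives are:
\begin{enumerate}[1)]
\item \emph{Localization:} $e_i(t)\to0$ as $t\to\infty$, for every $i$.
\item \emph{Circumnavigation:} $\rho(t)\to\rt+d$ and
$\bar{\ph}^{\T}(t)\dot{\y}(t)\to\alpha$ as $t\to\infty$.
\item \emph{Safety:} $D(t)\ge\rs$ for all $t\ge0$.
\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{The algorithm}

Let $k,h>0$, and let $u(s)=1$ for $s\ge0$ and $u(s)=0$ for $s<0$. The dynamic
compensators and the control protocol of \cite{WSLS} are
\begin{align}
\dot{\hat\rho}_i&=-\ph_i^{\T}\dot{\y}\,u(\hat\rho_i-h)
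+\sgn(\bar{\ph}_i^{\T}\dot{\y})
\bigl(\bar{\ph}_i^{\T}\dot{\y}+\hat\rho_i\bar{\ph}_i^{\T}\dot{\ph}_i\bigr),
\label{eq:comp}\\
\dot{\y}&=k(g-d)\hat{\ph}+\alpha\,u(g-\rs)\bar{\hat{\ph}}.
\label{eq:prot}
\end{align}
The hypotheses are also those of \cite{WSLS}.

\begin{assumption}\label{a1}
$D(0)\ge\rs$.
\end{assumption}
\begin{assumption}\label{a2}
$h<\rs<d$.
\end{assumption}
\begin{assumption}\label{a3}
$h\le\hat\rho_i(0)\le\rho_i(0)$ for every $i$.
\end{assumption}

The equations make sense on the open set $\Omega$ of states
$(\y,\hat\rho_1,\dots,\hat\rho_n)$ at which all $\rho_i$ and $\hat\rho$ are
positive. A \emph{solution} is a locally absolutely continuous curve in $\Omega$
that satisfies \eqref{eq:comp} and \eqref{eq:prot} almost everywhere. Classical
solutions are included, and relations between derivatives are understood almost
everywhere.

\begin{remark}
Two conventions of \cite{WSLS} are made explicit here.
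\begin{enumerate}[(1)]
\item The value $u(0)=1$ is the one used in the proofs of Lemmas~4 and~6 there.
It cannot be replaced by $0$. With $u(0)=0$, all targets on one ray from
$\y(0)$, and $\hat\rho_i(0)=h$, there is a solution with $\hat\rho_i\equiv h$
and $\dot{\y}=k(h-d)\ph_1$, along which the agent recedes forever.
\item The limits in the objectives refer to a solution defined on $[0,\infty)$.
Existence is taken for granted in \cite{WSLS}; we return to it in
Section~\ref{sec:ext}.
\end{enumerate}
\end{remark}

\subsection{Stability analysis}\label{sec:stab}

Put $v_i=\ph_i^{\T}\dot{\y}$ and $\omega_i=\bar{\ph}_i^{\T}\dot{\y}/\rho_i$.
Differentiating $\x_i-\y=\rho_i\ph_i$ gives $\dot\rho_i=-v_i$ and
$\dot{\ph}_i=-\omega_i\bar{\ph}_i$, so \eqref{eq:comp} reads
\begin{equation}\label{eq:comp2}
\dot{\hat\rho}_i=-v_i\,u(\hat\rho_i-h)+|\omega_i|e_i .
\end{equation}
Thus $\dot e_i=-|\omega_i|e_i$ if $\hat\rho_i\ge h$, and
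$\dot{\hat\rho}_i=|\omega_i|e_i$ otherwise. We use only the following
consequences, valid whenever $\rho_i>h$:
\begin{subequations}\label{eq:signs}
\begin{alignat}{2}
\dot e_i&\ge0&\qquad&\text{if }e_i<0,\label{eq:sa}\\
\dot{\hat\rho}_i&\ge0&&\text{if }\hat\rho_i<h,\label{eq:sb}\\
\dot e_i&\le-|\omega_i|e_i&&\text{if }h\le\hat\rho_i\le\rho_i.\label{eq:sc}
\end{alignat}
\end{subequations}

\subsubsection{Safety}

Seen from the agent, a target and its estimate lie on the same ray. A half-plane
bound for the targets therefore passes to the estimates, and conversely. The
next lemma records both directions.

\begin{lemma}\label{lem:half}
At any state with $D>0$ and $h\le\hat\rho_i\le\rho_i$ for all $i$,
\begin{equation}\label{eq:half1}
\hat\rho\ \ge\ \ps^{\T}(\hat{\cc}-\y)\ \ge\ \frac{hD}{D+2\rt}\ >\ 0 .
\end{equation}
If moreover $g\ge0$, then
\begin{equation}\label{eq:half2}
\hat{\ph}^{\T}(\x-\y)\ \ge\ g\qquad\text{for all }\x\in\Xc .
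\end{equation}
In particular, $g\le D$ whatever the sign of $g$.
\end{lemma}

\begin{proof}
By \eqref{eq:proj}, $\ps^{\T}(\x_i-\y)\ge D$. Also
$\rho_i\le D+\|\x_i-\q\|\le D+2\rt$. Hence
\[
\ps^{\T}(\hat{\x}_i-\y)=\frac{\hat\rho_i}{\rho_i}\,\ps^{\T}(\x_i-\y)
\ge\frac{hD}{D+2\rt}.
\]
Since $\hat{\cc}$ is a convex combination of the $\hat{\x}_i$, this gives
\eqref{eq:half1}.

Next, $\hat{\ph}^{\T}(\hat{\x}_i-\y)
=\hat\rho+\hat{\ph}^{\T}(\hat{\x}_i-\hat{\cc})\ge\hat\rho-\hrt=g$. If $g\ge0$,
multiplication by $\rho_i/\hat\rho_i\ge1$ gives $\hat{\ph}^{\T}(\x_i-\y)\ge g$,
and \eqref{eq:half2} follows by convexity. The choice $\x=\q$ yields $g\le D$,
which is trivial when $g<0$.
\end{proof}

The next lemma shows that these inequalities remain available throughout the
motion.

\begin{lemma}\label{lem:safe}
Let Assumptions~\ref{a1}--\ref{a3} be satisfied. Along any solution on $[0,T)$,
$T\le\infty$,
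\[
D\ge\rs,\qquad h\le\hat\rho_i\le\rho_i\ \ (i=1,\dots,n),\qquad
\hat\rho\ge m:=\frac{h\rs}{\rs+2\rt}.
\]
\end{lemma}

\begin{proof}
Let $[0,T')$ be the largest initial interval on which $D>h$. On it
$\rho_i\ge D>h$, so \eqref{eq:sa}, \eqref{eq:sb} and \eqref{eq:barrier} give
$e_i\ge0$ and $\hat\rho_i\ge h$. Thus Lemma~\ref{lem:half} applies on $[0,T')$.

Being a Lipschitz function of $\y$, the distance $D$ is locally absolutely
continuous. For fixed $t$, the function $\tau\mapsto\|\q(t)-\y(\tau)\|-D(\tau)$
is nonnegative and vanishes at $\tau=t$. Hence $\dot D=-\ps^{\T}\dot{\y}$ almost
everywhere. Where $D<\rs$, we have $g\le D<\rs<d$, so the tangential term of
\eqref{eq:prot} is zero, and by \eqref{eq:half1}
\[
\dot D=k(d-g)\,\ps^{\T}\hat{\ph}>0 .
\]
Now \eqref{eq:barrier} gives $D\ge\rs$ on $[0,T')$. Since $\rs>h$, continuity
forces $T'=T$. The bound on $\hat\rho$ follows from \eqref{eq:half1}.
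\end{proof}

\subsubsection{Circumnavigation}

We can now prove the main theorem of \cite{WSLS}. The last assertion below is an
addition to it.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} be satisfied. Along every solution of
\eqref{eq:comp}--\eqref{eq:prot} on $[0,\infty)$, we have $D(t)\ge\rs$ for all
$t$, and
\[
e_i(t)\to0\ \ (i=1,\dots,n),\qquad \rho(t)\to\rt+d,\qquad
\bar{\ph}^{\T}(t)\dot{\y}(t)\to\alpha .
\]
Moreover, the errors $e_i$ decay exponentially, with constants that may depend
on the solution.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:safe} gives safety. It also shows that Lemma~\ref{lem:half} and
\eqref{eq:sc} apply throughout.

\medskip
\emph{Step 1. The estimated circle converges.}
From $\hat{\x}_i=\x_i-e_i\ph_i$ and \eqref{eq:sc},
\[
\|\dot{\hat{\x}}_i\|\le|\dot e_i|+|\omega_i|e_i\le-2\dot e_i .
\]
As $e_i\ge0$, the path of $\hat{\x}_i$ has length at most $2e_i(0)$, so
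$\hat{\x}_i$ converges. By Proposition~\ref{prop:circle}, $\hat{\cc}$ and $\hrt$
have limits $\cc_*$ and $r_*$.

\medskip
\emph{Step 2. The motion becomes tangential.}
Let $\eta=\|\cc_*-\y\|-r_*-d$. The triangle inequality gives $g-d=\eta+o(1)$.
Since $\hat\rho\ge m$, the unit vector $\ph_*=(\cc_*-\y)/\|\cc_*-\y\|$ is
defined for large $t$, and
\[
\|\ph_*-\hat{\ph}\|\le2\|\cc_*-\hat{\cc}\|/m\to0 .
\]
So $\ph_*^{\T}\hat{\ph}\to1$ and $\ph_*^{\T}\bar{\hat{\ph}}\to0$, and
\eqref{eq:prot} yields
\[
\dot\eta=-\ph_*^{\T}\dot{\y}=-\bigl(k+o(1)\bigr)\eta+o(1).
\]
Variation of constants gives $\eta\to0$. Hence all the ranges $\rho_i$ are
bounded by some constant $M$, and $g\to d>\rs$. For large $t$ the step function
in \eqref{eq:prot} therefore equals $1$, the curve $\y$ is continuously
differentiable, and
\begin{equation}\label{eq:tang}
\dot{\y}=\alpha\bar{\hat{\ph}}+o(1).
\end{equation}

\medskip
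\emph{Step 3. Every bearing keeps turning.}
Rotation preserves inner products, so \eqref{eq:tang} and the half-plane
inequality \eqref{eq:half2} give
\[
\rho_i^2\omega_i=\rho_i\bar{\ph}_i^{\T}\dot{\y}
=\alpha\,\hat{\ph}^{\T}(\x_i-\y)+o(1)\ \ge\ \alpha d+o(1).
\]
Thus $\omega_i\ge\lambda:=\alpha d/(2M^2)$ for large $t$. By \eqref{eq:sc},
$\dot e_i\le-\lambda e_i$ for large $t$, and $e_i\to0$ exponentially.

It follows that $\hat{\x}_i\to\x_i$, so $\cc_*=\cc$, $r_*=\rt$ and $\ph_*=\ph$.
Step~2 now says that $\rho-\rt-d=\eta\to0$ and that
$\bar{\ph}^{\T}\dot{\y}=\alpha\,\ph_*^{\T}\hat{\ph}+o(1)\to\alpha$.
\end{proof}

\section{Extension to sliding motions}\label{sec:ext}

If $\hat\rho_i=h$ and $v_i>|\omega_i|e_i>0$, the field \eqref{eq:comp2} points
toward the threshold from both sides, and the motion can continue only by
sliding. The proof above covers this situation as well. In order that the
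threshold act only against a decrease of $\hat\rho_i$, write the compensator as
\begin{equation}\label{eq:slide}
\dot{\hat\rho}_i=-v_i+\bigl[1-u(\hat\rho_i-h)\bigr]\max\{v_i,0\}+|\omega_i|e_i .
\end{equation}
This is identical to \eqref{eq:comp2} on the region $\hat\rho_i\ge h$.

We use the following classical result \cite[\S7]{Fil}. A measurable, locally
bounded vector field on an open set has a Filippov solution from every initial
point, and a maximal solution with a finite end time is not contained in any
compact subset of that set.

\begin{proposition}
Let Assumptions~\ref{a1}--\ref{a3} be satisfied. Then the system
\eqref{eq:prot}, \eqref{eq:slide} has a Filippov solution from the given initial
state. Every maximal such solution is defined on $[0,\infty)$ and satisfies the
conclusions of Lemma~\ref{lem:safe} and Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
The initial state lies in $\Omega$ by Lemma~\ref{lem:half}. Freezing each of the
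$n+1$ step functions at $0$ or $1$ produces finitely many vector fields, which
are continuous on $\Omega$ by Proposition~\ref{prop:circle}. The closed-loop
field is thus measurable and locally bounded, and a Filippov solution exists.

A Filippov velocity is a convex combination of those frozen fields in which
every step function with nonzero argument has its actual value. By
\eqref{eq:slide}, each of them satisfies \eqref{eq:signs} when $\rho_i>h$. At a
fixed state, $\dot e_i$, $\dot{\hat\rho}_i$ and $\omega_i$ are linear in the
velocity, and $e_i\ge0$ in \eqref{eq:sc}. So the constraints \eqref{eq:signs}
are convex, and they hold along every Filippov solution. Likewise
\eqref{eq:prot} holds with $u(0)$ replaced by a number in $[0,1]$. The proofs of
Lemma~\ref{lem:safe} and Theorem~\ref{thm:main} use nothing else about the
dynamics.

Finally, $0\le e_i\le e_i(0)$ bounds $\hat{\cc}$ and $\hrt$, so
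$\|\dot{\y}\|\le k\|\y\|+C$ for some constant $C$. On a bounded time interval
the state is therefore bounded, with $\rho_i\ge\rs$ and $\hat\rho\ge m$. It
stays in a compact subset of $\Omega$, so the end time is infinite.
\end{proof}

\section{Conclusion and future work}\label{sec:con}

For one agent and stationary planar targets, the theorem of \cite{WSLS} has been
proved under its original assumptions from two short lemmas. The inequality
\eqref{eq:half2} serves for both safety and localization, and it shows that the
errors decay exponentially along each trajectory. The multi-agent spacing law of
\cite{WSLS} has not been considered. It would be of interest to know whether the
same inequality gives error bounds for slowly moving targets.

\begin{thebibliography}{9}

\bibitem{DSAY}
M. Deghat, I. Shames, B. D. O. Anderson, C. Yu,
Localization and circumnavigation of a slowly moving target using bearing
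measurements, IEEE Trans. Autom. Control 59 (2014) 2182--2188.

\bibitem{DXAH}
M. Deghat, L. Xia, B. D. O. Anderson, Y. Hong,
Multi-target localization and circumnavigation by a single agent using bearing
measurements, Int. J. Robust Nonlinear Control 25 (2015) 2362--2374.

\bibitem{CT}
S. Chun, Y.-P. Tian,
Multi-targets localization and elliptical circumnavigation by multi-agents using
bearing-only measurements in two-dimensional space,
Int. J. Robust Nonlinear Control 30 (2020) 3250--3268.

\bibitem{CLSS20}
S. Cao, R. Li, Y. Shi, Y. Song,
A low-cost estimator for target localization and circumnavigation using bearing
measurements, J. Franklin Inst. 357 (2020) 9654--9672.

\bibitem{CLSS21}
S. Cao, R. Li, Y. Shi, Y. Song,
Safe convex-circumnavigation of one agent around multiple targets using
bearing-only measurements, Automatica 134 (2021) 109934.

\bibitem{SD}
D. Sui, M. Deghat,
A bearing-rate-free implementation of a scalar estimator for bearing-only target
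localization and circumnavigation, arXiv:2611.11948 (2026).

\bibitem{WSLS}
C. Wang, Y. Shi, R. Li, Y. Song,
Achieving safe minimum circle circumnavigation around multiple targets: a
dynamic compensation approach, arXiv:2110.05103 (2021). Journal version by
C. Wang, Y. Shi, R. Li, Int. J. Syst. Sci. 55 (2024) 2980--2995.

\bibitem{Fil}
A. F. Filippov, Differential Equations with Discontinuous Righthand Sides,
Kluwer, Dordrecht, 1988.

\end{thebibliography}

\end{document}
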